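# An Ulm-like Method and a Borg-type Theorem for Small Symmetric Potentials on a Rectangle

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We study the recovery of a potential on a rectangle, symmetric about both midlines, from one Dirichlet spectrum. We assume that the squared aspect ratio satisfies a Diophantine condition, that the periodic extension of the potential is small in a norm of high regularity, and that the gaps between the given eigenvalues decay at most polynomially. We prove that an Ulm-like method of growing dimension, started from zero, converges to the potential with R-order at least 3/2. We also prove that the potential is unique among small symmetric potentials and depends Hölder continuously on the eigenvalues. Nothing is assumed about the Jacobian; the main step is a polynomial bound for its left inverse. For every sufficiently small potential, the hypotheses hold for all aspect ratios in a bounded interval outside a set of small measure.*

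**Keywords.** *inverse eigenvalue problem, Ulm's method, Moser's method, Borg's theorem, small divisors.*

## 1 Introduction

Let $\Omega=(0,\pi)^2$ and $\alpha\ge1$. Let $\mathbf c=(c_l)_{l\in\mathbb Z^2}$ be a real summable sequence that is invariant under sign changes of $l_1$ and $l_2$. Define

$$A(\mathbf c)=-\alpha\partial_1^2-\partial_2^2+q_{\mathbf c},\qquad q_{\mathbf c}(x)=\sum_l c_le^{2\mathrm i l\cdot x},\tag{1.1}$$

with Dirichlet conditions, and let $\lambda_1(\mathbf c)\le\lambda_2(\mathbf c)\le\cdots$ be its eigenvalues. After stretching $x_1$, this is a Schrödinger operator on a rectangle of aspect ratio $\sqrt\alpha$, with a potential symmetric about both midlines. The inverse eigenvalue problem (IEP) considered here is to recover $\mathbf c^*$ from the ordered list

$$\lambda_j^*=\lambda_j(\mathbf c^*),\qquad j=1,2,\ldots.\tag{1.2}$$

For affine families of matrices, IEPs are solved by Newton-like and Cayley transform methods [1, 8]. The Ulm-like methods of Shen, Li and Jin [17, 18, 19] do so without solving Jacobian equations. Their convergence theorems assume a nonsingular Jacobian and a good initial guess, and their constants depend on the order of the matrices. In inverse Sturm–Liouville problems, a main application, the order must tend to infinity. One then needs to know whether the Jacobians remain invertible and whether the computed potentials approach the true one.

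In one dimension, Borg [4] proved that one spectrum determines a symmetric potential, and Hald [9] proved convergence of a Rayleigh–Ritz reconstruction. The two-dimensional problem (1.2) was studied by Barcilon [2] and by Knobel and McLaughlin [13]. The latter extended Hald's algorithm and showed that the finite matrix problem is solvable for data close to simple eigenvalues of the zero potential. Eskin and Ralston [5], building on [6], obtained spectral invariants and rigidity results on rectangles. Other uniqueness theorems concern higher powers of the Laplacian [16], nodal data [10], or the spectra of a semiclassical family [21]. To our knowledge, no method has been proved to converge to the potential in (1.2), and no Hölder stability estimate is known.

There are two difficulties. The eigenvalue gaps are not bounded below, so the data do not show which eigenvalue belongs to which Fourier mode. Also, an arbitrarily small potential can mix infinitely many pairs of high modes almost completely. The Jacobian is then not a small perturbation of the Jacobian at zero, and it contains nearly singular blocks.

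We overcome both difficulties for potentials that are small in the norm

$$\|\mathbf c\|_s=\sum_l(1+|l|)^s|c_l|,\qquad s\ge200(\tau+15),$$

under the following hypotheses, where $\tau\ge4$ and $0<\gamma\le1/2$:

$$|\alpha u-v|\ge\gamma u^{-11/10}\quad\text{for all integers }u\ge1\text{ and }v;\tag{H1}$$

$$\lambda_{j+1}^*-\lambda_j^*\ge\gamma j^{-\tau}\quad\text{for all }j\ge1.\tag{H2}$$

Both concern only the rectangle and the data. Condition (H2) is a quantitative form of the assumption of distinct eigenvalues in [17]. We prove that an Ulm-like method converges from zero (Theorem 3.1). We prove uniqueness and Hölder stability among small potentials (Theorem 3.2). Finally, for each small potential, (H1) and (H2) fail only on a set of $\alpha$ of measure $O(\gamma)$ in a bounded interval (Theorem 4.1).

The division of modes into resonant and nonresonant ones comes from the perturbation theory of periodic operators [7, 10, 11], and the use of Hill operators along lattice directions goes back to [6]. The Wronskian argument for squares of eigenfunctions is classical [4, 15]. The new point is that these tools invert the nearly singular blocks of the Jacobian with a polynomial loss, which a Moser iteration [14] can absorb.

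## 2 Ulm-like method

Fix $\bar\alpha>1$, let $\alpha\in[1,\bar\alpha]$, and put $K=\lceil40\bar\alpha\rceil$. Write $\mathbb N=\{1,2,\ldots\}$ and

$$E(k,l)=\alpha k_1l_1+k_2l_2,\qquad E(k)=E(k,k).$$

All $L^2$ inner products use normalized Lebesgue measure. The functions $e_k=2\sin k_1x_1\sin k_2x_2$, $k\in\mathbb N^2$, are orthonormal eigenfunctions of $A(0)$ with eigenvalues $E(k)$. Counting lattice points gives $j\le\lambda_j(0)\le8\bar\alpha j$.

Let $G$ be the group of the four sign changes of $\mathbb R^2$. For a real $G$-invariant sequence $\mathbf p$, with $p_l=0$ for $l\notin\mathbb Z^2$, we have

$$\langle q_{\mathbf p}e_k,e_{k'}\rangle=\sum_{g\in G}\det(g)\,p_{(k-gk')/2}.\tag{2.1}$$

Also $\|q_{\mathbf p}\|_\infty\le\|\mathbf p\|_0$. Let $X^N$ be the space of such sequences supported in $[-N,N]^2$, with coordinates $p_l$, $l\in\{0,\ldots,N\}^2$. Let $\Pi_N$ be the truncation to $X^N$. Let $A_l$ be multiplication by the sum of $e^{2\mathrm il'\cdot x}$ over the orbit $Gl$, so that $A(\mathbf c)=A(0)+\sum_{l_1,l_2\ge0}c_lA_l$.

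For $Q\subset\mathbb N^2$, let $A_Q(\mathbf c)$ be the compression of $A(\mathbf c)$ to the span of $\{e_k\}_{k\in Q}$. We write $Q(k,\rho)=\{k'\in\mathbb N^2:|k'-k|\le\rho\}$.

Recall that Ulm's method [20] for $f(x)=0$ is

$$x_{\nu+1}=x_\nu-B_\nu f(x_\nu),\qquad B_{\nu+1}=2B_\nu-B_\nu f'(x_{\nu+1})B_\nu.$$

We combine these updates with Moser's device of enlarging the space of unknowns at each step.

**Algorithm 1: Ulm-like method of growing dimension**

1. Given an integer $N_0$, set $\mathbf c^0=0$ and $N_{\nu+1}=\lceil N_\nu^{3/2}\rceil$.
2. For $\nu=0,1,\ldots$, put $N=N_\nu$ and $Q=\{k\in\mathbb N^2:|k|\le KN\}$, and do:

   (a) Compute the lowest $KN^2$ eigenvalues $\mu_j$ and orthonormal eigenvectors $P_j$ of $A_Q(\mathbf c^\nu)$.

   (b) Form $[J_\nu]_{jl}=\langle A_lP_j,P_j\rangle$ for $j\le KN^2$ and $l\in\{0,\ldots,N\}^2$.

   (c) Starting from $B=J_\nu^T/\|J_\nu\|_F^2$, repeat $B\leftarrow2B-BJ_\nu B$ until $\|I-BJ_\nu\|_F\le N^{-s}$. Call the result $B_\nu$.

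   (d) Set $\mathbf c^{\nu+1}=\mathbf c^\nu-B_\nu(\mu_j-\lambda_j^*)_{j\le KN^2}$.

**Remark 2.1.** No Jacobian equation is solved. The starting matrix in (c) is of the kind used in [3]. Unlike the Cayley transform method of [17], the algorithm recomputes eigenvectors, because the dimension changes.

**Remark 2.2.** The number of eigenvalues used at each step is proportional to the number of unknowns. They are used in increasing order, with no mode labels.

## 3 Convergence analysis

Throughout, $\|\mathbf c\|_s,\|\mathbf c^*\|_s\le\varepsilon$. The constants $C$ and those implied by $O(\cdot)$ depend only on $\bar\alpha,\tau,s,\gamma$. We choose $n_0$ large, then $N_0$ large, and finally $\varepsilon$ small, in terms of these parameters.

We use two standard facts about a self-adjoint operator $T$ that is bounded below and has discrete spectrum [12].

**(P1)** If $\|(T-\lambda)u\|\le r\|u\|$ on a $d$-dimensional space, then $T$ has at least $d$ eigenvalues within $r$ of $\lambda$. If one of them is simple and at distance $g\ge4r$ from the rest of the spectrum, then each such unit vector $u$ is within $Cr/g$ of a corresponding unit eigenvector.

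**(P2)** A bounded symmetric perturbation $V$ moves each ordered eigenvalue by at most $\|V\|$. Suppose that an eigenvalue with unit eigenvector $\varphi$ is simple and at distance $g\ge4\|V\|$ from the others. Then it moves by $\langle V\varphi,\varphi\rangle+O(\|V\|^2/g)$, and $\varphi$ moves by $O(\|V\|/g)$.

Let $\varphi_j$ be the real unit eigenfunctions of $A(\mathbf c^*)$. For finitely supported $\mathbf p$, put

$$(J\mathbf p)_j=\langle q_{\mathbf p}\varphi_j,\varphi_j\rangle,\qquad w(l)=(1+|l_1|)^2(1+|l_2|)^2,\qquad|\mathbf p|_w=\max_l\frac{|p_l|}{w(l)}.$$

Our aim is to bound $|\mathbf p|_w$ by $J\mathbf p$. We begin with the localization of eigenvectors.

**Lemma 3.1.** *Let $\emptyset\ne\Sigma\subset Q\subset\mathbb N^2$. Let $u=\sum\hat u(k)e_k$ be a unit eigenvector of $A_Q(\mathbf c)$ with eigenvalue $\lambda$. Suppose that $|E(k)-\lambda|\ge1/10$ on $Q\setminus\Sigma$, and put $\omega=(1+\operatorname{dist}(\cdot,\Sigma))^s$. Then*

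$$\|\omega\hat u\|_{\ell^2(Q\setminus\Sigma)}\le C\varepsilon,\qquad\|(A(\mathbf c)-\lambda)u\|\le C\varepsilon\operatorname{dist}(\Sigma,\mathbb N^2\setminus Q)^{-s}.$$

*Proof.* We have $q_{\mathbf c}e_k=\sum_lc_le_{k+2l}$, and each $e_{k+2l}$ is zero or $\pm e_{k'}$ with $k'\in\mathbb N^2$ and $|k'-k|\le2|l|$. Hence multiplication by $q_{\mathbf c}$ has norm at most $C\varepsilon$ in $\ell^2$ with weight $\omega_R=\min(\omega,R)$, uniformly in $R\ge1$.

On $Q\setminus\Sigma$ the eigenvalue equation reads $\hat u=-(E-\lambda)^{-1}\widehat{q_{\mathbf c}u}$. So $x=\|\omega_R\hat u\|_{\ell^2(Q\setminus\Sigma)}$ satisfies $x\le C\varepsilon(1+x)$. Letting $R\to\infty$ proves the first bound. The second follows because $(A(\mathbf c)-\lambda)u$ is the part of $q_{\mathbf c}u$ outside $Q$. □

Let $n\ge n_0$ and $L=n^{1/100}$. We say that $k\in\mathbb N^2$ has *scale* $n$ if $n^2/2\le E(k)\le2n^2$. A *partner* of $k$ is a point $k'\in\mathbb N^2\setminus\{k\}$ with $|E(k')-E(k)|\le1/4$. We call $k$ *resonant* at scale $n$ if it has a partner within distance $L$. Note that a point and its partner differ in both coordinates.

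**Lemma 3.2.** *A point $k$ of scale $n$ has at most one partner within distance $n^{1/4}$.*

*Proof.* Suppose that $k+l$ and $k+l'$ are two such partners. Then $|E(k,l)|,|E(k,l')|\le Cn^{1/2}$. If $l,l'$ are linearly independent, Cramer's rule gives $|k|\le Cn^{3/4}$, which is false.

Otherwise $l$ and $l'$ are multiples of a primitive vector $\delta$. The quadratic $h\mapsto E(k+h\delta)-E(k)$ then has modulus at most $1/4$ at three integers. Its second divided difference is therefore at most $1/2$, whereas it equals $E(\delta)\ge1$. □

**Lemma 3.3.** *Assume* (H2)*. Let $u,\lambda$ be as in Lemma 3.1, with $u$ real, $\mathbf c=\mathbf c^*$, $Q\subset\{|k|\le2n\}$ and $\operatorname{dist}(\Sigma,\mathbb N^2\setminus Q)\ge L$. Then there is $j$ with $|\lambda_j^*-\lambda|\le1/2$ such that*

$$|(J\mathbf p)_j-\langle q_{\mathbf p}u,u\rangle|\le n^{-2}|\mathbf p|_w\quad\text{for all }\mathbf p.$$

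*Proof.* By Lemma 3.1, (P1) and (H2), there is $j\le Cn^2$ with $|\lambda_j^*-\lambda|\le CL^{-s}$ and, for a suitable sign of $\varphi_j$, $\|\varphi_j-u\|\le Cn^{2\tau}L^{-s}$.

Put $\|f\|_{H^r}=\|(1+|k|)^r\hat f\|_{\ell^2}$. Lemma 3.1 with $Q=\mathbb N^2$ and $\Sigma=\{E\le\lambda_j^*+1\}$ gives $\|\varphi_j\|_{H^r}\le Cn^r$ for $r\le12$. The same bound holds for $u$. Interpolation yields $\|\varphi_j-u\|_{H^6}\le Cn^{\tau+6}L^{-s/2}$. By (2.1),

$$|\langle q_{\mathbf p}f,f'\rangle|\le C|\mathbf p|_w\|f\|_{H^6}\|f'\|_{H^6}.\tag{3.1}$$

The difference in question is thus at most $Cn^{\tau+12-s/200}|\mathbf p|_w\le Cn^{-3}|\mathbf p|_w$. □

Resonant modes will be described by a Hill operator whose quasimomentum $t$ may be very close to a band edge. The next lemma tracks the dependence on $t$.

**Lemma 3.4.** *Let $v=\sum v_me^{2\mathrm imy}$ be real and even, with $\sum(1+|m|)^{s-1}|v_m|\le C\varepsilon$. Let $|t|\le1/2$ and $\sigma=|\sin2\pi t|>0$. Let $(\kappa_m,\psi_m)_{m\in\mathbb Z}$ be the eigenpairs of $-\partial_y^2+v$ with $\psi(y+2\pi)=e^{2\pi\mathrm it}\psi(y)$. Number them so that $|\kappa_m-(t+m)^2|\le\|v\|_\infty$, and take the $\psi_m$ orthonormal with real Fourier coefficients. Then:*

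(i) *$|\kappa_m-\kappa_{m'}|\ge\sigma/C$ for $m\ne m'$.*

(ii) *For each integer $m_0$ there is an $L^2$ expansion $e^{2\mathrm i(t+m_0)y}=\sum_ma_m\psi_m^2$ with $|a_m|\le C|t+m_0|/\sigma$. If $|t+m|\ge8|t+m_0|+8$, then*

$$|a_m|\le C|t+m_0|\,\sigma^{-2}|m|^{1-s}.$$

*Proof.* Let $g(y,y_0)$ solve $-g''+(v-\kappa_m)g=0$ with $g=0$ and $g'=1$ at $y_0$. Gronwall's inequality gives $|g|\le C$ for $|y-y_0|\le2\pi$, uniformly in $m$ and $y_0$. Now fix $y_0$ with $|\psi_m(y_0)|\ge1$.

(i) The Wronskian $W=\psi_m\psi_{m'}'-\psi_m'\psi_{m'}$ satisfies

$$W'=(\kappa_m-\kappa_{m'})\psi_m\psi_{m'},\qquad W(y+2\pi)=e^{4\pi\mathrm it}W(y).$$

Hence $|W(y_0)|\le\pi|\kappa_m-\kappa_{m'}|/\sigma$. Put $h=\psi_{m'}-\psi_m\psi_{m'}(y_0)/\psi_m(y_0)$. Then $h(y_0)=0$, $|h'(y_0)|\le|W(y_0)|$, and

$$-h''+(v-\kappa_m)h=(\kappa_{m'}-\kappa_m)\psi_{m'}.$$

Orthogonality and variation of constants give $1\le\|h\|\le C|\kappa_m-\kappa_{m'}|/\sigma$.

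(ii) The current $\iota_m=\operatorname{Im}(\bar\psi_m\psi_m')$ is constant. Express $\psi_m(y_0+2\pi)$ through the real fundamental solutions at $y_0$, multiply by $\bar\psi_m(y_0)$, and take imaginary parts. This gives

$$|\psi_m(y_0)|^2\sin2\pi t=\iota_m\,g(y_0+2\pi,y_0),$$

so $|\iota_m|\ge\sigma/C$.

Next let $U=\bar\psi_m\psi_{m'}'-\bar\psi_m'\psi_{m'}$. It is periodic, and $U'=(\kappa_m-\kappa_{m'})\bar\psi_m\psi_{m'}$. Integration by parts gives

$$\frac1{2\pi}\int_0^{2\pi}\bar\psi_m^2(\psi_{m'}^2)'\,dy=\frac1{2\pi}\int_0^{2\pi}\bar\psi_m\psi_{m'}U\,dy=2\mathrm i\,\iota_m\delta_{mm'}.\tag{3.2}$$

Indeed, for $m\ne m'$ the second integrand is a multiple of $(U^2)'$.

The proof of Lemma 3.1 applies to $\psi_m$, with exponent $s-1$ and

$$\Sigma=\{m':\big||t+m'|-|t+m|\big|\le1\}.\tag{3.3}$$

In particular the $\psi_m$ are uniformly bounded. For fixed $t$, (P2) shows that $\|\psi_m-e^{\mathrm i(t+m)y}\|\to0$ at rate $1/|m|$, after a choice of signs.

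By simplicity, $\psi_m(y+\pi)=\pm e^{\pi\mathrm it}\psi_m(y)$. So $\psi_m^2$ lies in the closed span of $\{e^{2\mathrm i(t+m')y}\}_{m'}$. On this space, the map $e^{2\mathrm i(t+m)y}\mapsto\psi_m^2$ is the identity plus a Hilbert–Schmidt operator. It is injective by (3.2), hence invertible. This proves that the expansion exists, and (3.2) gives

$$a_m=(t+m_0)b_m/\iota_m,\qquad b_m=\langle e^{2\mathrm i(t+m_0)y},\psi_m^2\rangle,\qquad|b_m|\le1.$$

Finally, suppose that $|t+m|\ge8|t+m_0|+8$. Split $\psi_m=\psi^++\psi^-$ into positive and negative frequencies. By the decay away from (3.3), $\|(-\partial_y^2+v-\kappa_m)\psi^+\|\le C|m|^{1-s}$. The component of $\psi^+$ orthogonal to $\psi_m$ has norm $\|\psi^+\|\|\psi^-\|$, so (i) gives

$$\|\psi^+\|\|\psi^-\|\le C|m|^{1-s}/\sigma.$$

The terms $(\psi^\pm)^2$ contribute to $b_m$ only through frequencies of $\psi_m$ of modulus at most $2|t+m_0|$, where $\psi_m$ has norm $O(|m|^{1-s})$. Thus $|b_m|\le C|m|^{1-s}/\sigma$. □

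We come to the key lemma. The small divisor $\sigma$ can be of order $1/n$, as small as the first correction to the resonant eigenfunctions. However, that correction is a single multiplicative factor, common to the whole block, and the remaining error is much smaller than $\sigma$.

**Lemma 3.5.** *Assume* (H1)*. Let $k$ be resonant at scale $n$, and let $Q=Q(k,L^4)$.*

(i) *The eigenvalues of $A_Q(\mathbf c)$ within $1/2$ of $E(k)$ are simple and at least $n^{-6/5}$ apart.*

(ii) *If* (H2) *also holds, then for all $\mathbf p$,*

$$|p_k|\le n^{6/5}\max\{|(J\mathbf p)_j|:\lambda_j^*\le3n^2\}+\tfrac12w(k)|\mathbf p|_w.$$

*Proof.* **Step 1: the resonant line.** Let $k+h\delta$ be the partner, with $\delta$ primitive, $h\ge1$ and $|h\delta|\le L$. Write

$$k=\xi+(t+m_0)\delta,\qquad E(\xi,\delta)=0,\quad|t|\le1/2,\quad m_0\in\mathbb Z.$$

The partner condition gives $|2(t+m_0)+h|\le1/4$, so $|(t+m_0)\delta|\le L$. Since $\delta_1\delta_2\ne0$ and $E(\xi,\delta)=0$,

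$$k_1,k_2\ge n/(CL),\qquad w(k)\ge n^4/(CL^2).\tag{3.4}$$

Let $i$ be an integer nearest to $2(t+m_0)$. Then

$$E(\delta)\big(2(t+m_0)-i\big)=E(2k-i\delta,\delta)=\alpha u+v',$$

with integers $u,v'$ and $0<|u|\le CnL$. By (H1),

$$\sigma=|\sin2\pi t|\ge n^{-11/10}/(CL^4).\tag{3.5}$$

The linear form $E(\xi,\cdot)$ is a multiple of $\det(\delta,\cdot)$. Therefore

$$|E(\xi,l)|\ge n/(CL)\quad\text{for all }l\in\mathbb Z^2\setminus\mathbb Z\delta.\tag{3.6}$$

**Step 2: approximate eigenfunctions.** We work on the torus $(\mathbb R/2\pi\mathbb Z)^2$ with $H=E(D)+q_{\mathbf c}$ and $D=-\mathrm i\nabla$. For a function $f$, let $f_\parallel$ be its part with frequencies in $\mathbb Z\delta$, and put $f_\perp=f-f_\parallel$. Define $S=S_\perp$ by

$$2E(\xi,\nabla S)=-(q_{\mathbf c})_\perp.$$

Then $S$ is real and odd. By (3.6), its Fourier coefficient at $2l$ is at most $CL|c_l|/n$ in modulus. Direct computation gives

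$$e^{-\mathrm iS}He^{\mathrm iS}=E(\xi)+Z+R_0+R_1,$$

where

$$Z=2E(\xi,D-\xi),\qquad R_0=E(D-\xi)+\big(q_{\mathbf c}+E(\nabla S)\big)_\parallel,$$

$$R_1=E(D-\xi,\nabla S)+E(\nabla S,D-\xi)+E(\nabla S)_\perp.$$

Let $\mathcal L$ be the space of functions with frequencies on the line $k+\mathbb Z\delta$. The operator $Z$ vanishes on $\mathcal L$ and has an inverse of norm $O(L/n)$ on $\mathcal L^\perp$. The operator $R_0$ preserves both spaces. The operator $R_1$ has order one, has coefficients of size $O(L/n)$, and maps $\mathcal L$ into $\mathcal L^\perp$.

On functions $e^{\mathrm i\xi\cdot x}\psi(\delta\cdot x)$ in $\mathcal L$, the operator $R_0$ acts as $E(\delta)(-\partial_y^2+v)$. Here $v$ satisfies the hypotheses of Lemma 3.4, and $E(\delta)\|v\|_\infty\le C\varepsilon$. Put

$$\Psi_m=e^{\mathrm i\xi\cdot x}\psi_m(\delta\cdot x),\qquad\theta_m=E(\delta)\kappa_m.$$

Choose $M\in[L^2,L^2+1]$ at distance at least $1/4$ from $\pm t+\mathbb Z$, and let $\mathcal I=\{m:|t+m|\le M\}$. For $m\in\mathcal I$, define

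$$f_1=-Z^{-1}R_1\Psi_m,\qquad f_2=-Z^{-1}(R_0-\theta_m)f_1,\qquad F_m=e^{\mathrm iS}(\Psi_m+f_1+f_2).$$

Then

$$(H-E(\xi)-\theta_m)F_m=e^{\mathrm iS}\big(R_1f_1+(R_0+R_1-\theta_m)f_2\big).$$

We estimate these functions in the norms $\|(1+|k'-k|/L^3)^r\hat f(k')\|_{\ell^2}$. The decay away from (3.3) bounds $\Psi_m$ by $C$ for $r=s-1$. Each derivative $D-\xi$ costs a factor $CL^3$ and one unit of $r$. The coefficients of $R_0$ and $R_1$, and the function $e^{\mathrm iS}$, are multipliers for $r\le s-2$. Also $|\theta_m|\le CL^6$. With $r=s-7$ we obtain

$$f_1=O(L^5n^{-2}),\qquad f_2=O(L^{12}n^{-3}),\qquad(H-E(\xi)-\theta_m)F_m=O(L^{18}n^{-3}).$$

In particular, the part of $F_m$ with frequencies outside $Q$ has norm $O(L^{7-s})=O(n^{-3})$.

By (2.1) and (3.4), the matrix $A_Q(\mathbf c)$ differs by $O(n^{-3})$ from the compression of $H$ to frequencies in $Q$. So $\hat F_m|_Q$ is an approximate eigenvector of $A_Q(\mathbf c)$, with approximate eigenvalue $E(\xi)+\theta_m$ and residual $O(L^{18}n^{-3})$.

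**Step 3: local eigenvectors.** By (3.6), points $k'\in Q$ off the line satisfy $|E(k')-E(\xi)|\ge n^{1/2}$. Points on the line have energies $E(\xi)+E(\delta)(t+m)^2$. By (P2), the matrix $A_Q(\mathbf c)$ has exactly $\#\mathcal I$ eigenvalues in

$$[E(\xi)-1,\ E(\xi)+E(\delta)M^2].$$

The numbers $E(\xi)+\theta_m$, $m\in\mathcal I$, lie in this interval, at distance at least $1/2$ from its ends. By Lemma 3.4(i) they are $\sigma/C$ apart, which far exceeds the residual. Thus (P1) matches them bijectively with these eigenvalues. Together with (3.5), this proves (i).

Let $u_m=\sum_Q\hat u_m(k')e_{k'}$ be the corresponding real unit eigenvectors, and put $U_m=\sum_Q\hat u_m(k')e^{\mathrm ik'\cdot x}$. The function $e^{\mathrm iS}\Psi_m$ has real Fourier coefficients, because $S$ is odd. So (P1) and (3.5) give, after a choice of signs,

$$\|U_m-e^{\mathrm iS}\Psi_m\|\le CL^{22}n^{-19/10}.\tag{3.7}$$

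**Step 4: inversion of the block.** Take $\mathbf c=\mathbf c^*$ and normalize $w(k)|\mathbf p|_w=1$. Then $|p_l|\le C$ on $Q$. The functional $\Lambda(f)=\sum_{l\in Q}p_l\hat f(2l)$ therefore satisfies $|\Lambda(f)|\le CL^8\|f\|_{L^1}$.

Expand $\langle q_{\mathbf p}u_m,u_m\rangle$ by (2.1). The terms with $g=-I$ sum to $\Lambda(U_m^2)$. In every other term, the index of $p$ has one coordinate of modulus at most $L^4$ and the other at most $Cn$. By (3.4), these terms sum to $O(L^{18}n^{-2})$.

Lemma 3.3 applies to $u_m$ with $\Sigma=\{\xi+(t+m')\delta:m'\in\mathcal I\}$. With (3.7), it gives an index $j(m)$ such that $\lambda^*_{j(m)}\le3n^2$ and

$$(J\mathbf p)_{j(m)}=\Lambda(e^{2\mathrm iS}\Psi_m^2)+O(n^{-8/5}).$$

By Lemma 3.4(ii) and (3.5),

$$e^{2\mathrm ik\cdot x}=\sum_ma_m\Psi_m^2,\qquad\sum_{m\in\mathcal I}|a_m|\le n^{6/5},\qquad\sum_{m\notin\mathcal I}|a_m|\le n^{-1}.$$

Since $\|e^{2\mathrm iS}-1\|_\infty=O(L/n)$, we conclude that

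$$\sum_{m\in\mathcal I}a_m(J\mathbf p)_{j(m)}=\Lambda(e^{2\mathrm iS}e^{2\mathrm ik\cdot x})+O(n^{-2/5})=p_k+O(n^{-2/5}).$$

This proves (ii). □

The next lemma takes the place of the usual assumption that the Jacobian is nonsingular.

**Lemma 3.6.** *Assume* (H1) *and* (H2)*. For $N\ge N_0$ and $\mathbf p\in X^N$,*

$$\|\mathbf p\|_0\le CN^6\max_{j\le KN^2}|(J\mathbf p)_j|.\tag{3.8}$$

*Proof.* Call the maximum $Y$. Since $\|\mathbf p\|_0\le CN^6|\mathbf p|_w$, it suffices to prove $|\mathbf p|_w\le CY$. Choose $l\in\{0,\ldots,N\}^2$ with $|p_l|=w(l)|\mathbf p|_w$.

Suppose first that $l\in\mathbb N^2$, that $n=\sqrt{E(l)}\ge n_0$, and that $l$ is resonant at this scale. Then Lemma 3.5(ii) gives $|\mathbf p|_w\le2Y$, because $n^{6/5}\le w(l)$.

In the remaining cases we choose a point $k\in\mathbb N^2$ as follows. If $l\in\mathbb N^2$, take $k=l$. Otherwise, replace each zero coordinate of $l$ by an integer in $[3N,4N]$, in such a way that $k$ is not resonant at scale $\sqrt{E(k)}$. This is possible. There are only $O(N^{1/50})$ possible displacements $l'$ to a partner, and both coordinates of each are nonzero. Changing a coordinate of $k$ by one changes $E(k+l')-E(k)$ by at least $2$. So each $l'$ excludes at most one value of the coordinate being chosen.

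By (2.1),

$$\langle q_{\mathbf p}e_k,e_k\rangle=p_0-p_{(k_1,0)}-p_{(0,k_2)}+p_k.$$

One of these terms is $\pm p_l$. Each of the others either vanishes or has an index obtained from $l$ by replacing nonzero coordinates by zero. Each such replacement divides the weight by at least $4$. Hence

$$|\langle q_{\mathbf p}e_k,e_k\rangle|\ge\big(1-\tfrac14-\tfrac14-\tfrac1{16}\big)w(l)|\mathbf p|_w=\tfrac7{16}w(l)|\mathbf p|_w.\tag{3.9}$$

If $E(k)<n_0^2$, then by (H1) the eigenvalue $E(k)$ of $A(0)$ is simple and at distance at least $1/C$ from the others. By (P2) and the interpolation used in Lemma 3.3, some $\varphi_j$ satisfies $\|\varphi_j-e_k\|_{H^6}\le C\varepsilon^{1/2}$. Then (3.1) shows that $(J\mathbf p)_j$ differs from $\langle q_{\mathbf p}e_k,e_k\rangle$ by $O(\varepsilon^{1/2})|\mathbf p|_w$.

If $n=\sqrt{E(k)}\ge n_0$, take $Q=Q(k,L)$ and $\Sigma=\{k\}$. The matrix $A_Q(\mathbf c^*)$ has an eigenvalue within $\varepsilon$ of $E(k)$. By Lemma 3.1, its eigenvector is $u=e_k+r$ with

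$$\sum_{k'}(1+|k'-k|)^4|\hat r(k')|\le C\varepsilon.$$

For $k',k''\in Q$, formula (2.1) gives

$$|\langle q_{\mathbf p}e_{k'},e_{k''}\rangle|\le4w(l)|\mathbf p|_w(1+|k'-k|)^4(1+|k''-k|)^4.$$

Here, in a coordinate $d$ with $l_d=0$, we used that $(k_d'+k_d'')/2>N$ lies outside the support of $\mathbf p$. Lemma 3.3 now gives $j$ with

$$|(J\mathbf p)_j-\langle q_{\mathbf p}e_k,e_k\rangle|\le(C\varepsilon+n_0^{-2})\,w(l)|\mathbf p|_w.$$

In both cases $j\le\lambda_j^*+1\le32\bar\alpha N^2+2\le KN^2$. So (3.9) yields $|\mathbf p|_w\le4Y$. □

We can now prove the main results.

**Theorem 3.1.** *Let $\bar\alpha>1$, $\tau\ge4$, $s\ge200(\tau+15)$ and $0<\gamma\le1/2$. There exist $N_0$, $C$ and $\varepsilon>0$, depending only on these numbers, with the following property. Suppose that $\alpha\in[1,\bar\alpha]$ satisfies* (H1)*, that $\|\mathbf c^*\|_s\le\varepsilon$, and that the eigenvalues of $A(\mathbf c^*)$ satisfy* (H2)*. Then Algorithm 1 is well defined, step* (c) *takes $O(\log N_\nu)$ updates, and*

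$$\|q_{\mathbf c^{\nu+1}}-q_{\mathbf c^*}\|_\infty\le\|\mathbf c^{\nu+1}-\mathbf c^*\|_0\le C\varepsilon N_\nu^{8-s},\qquad\nu=0,1,\ldots.\tag{3.10}$$

*In particular, the method converges with R-order at least $3/2$.*

*Proof.* Put $d_\nu=\|\mathbf c^\nu-\mathbf c^*\|_0$ and $b=(s+2\tau)/2$. We prove by induction that

$$d_\nu\le\varepsilon(N_0/N_\nu)^b.\tag{3.11}$$

This holds for $\nu=0$. Assume it for some $\nu$, and let $N$ and $Q$ be as in the algorithm.

For $j\le KN^2+1$ we have $\lambda_j^*\le(KN/2)^2-1$. Lemma 3.1, applied on $\mathbb N^2$ with $\Sigma=\{|k|\le KN/2\}$, shows that $\varphi_j$ has norm $O(\varepsilon N^{-s})$ outside $Q$. Its restriction to $Q$ is therefore an approximate eigenvector of $A_Q(\mathbf c^*)$ with residual $O(\varepsilon N^{-s})$.

By (P1), (H2) and the min–max principle, the $j$th eigenvalue of $A_Q(\mathbf c^*)$ lies in $[\lambda_j^*,\lambda_j^*+C\varepsilon N^{-s}]$. For $j\le KN^2$, its eigenvector is within $C\varepsilon N^{2\tau-s}$ of $\varphi_j$.

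By (3.11), $N^{2\tau+6}d_\nu$ is as small as we wish when $\varepsilon$ is small. So (P2) gives $\|P_j-\varphi_j\|\le CN^{2\tau}(d_\nu+\varepsilon N^{-s})$, up to sign, and

$$(\mu_j-\lambda_j^*)_j=J_\nu(\mathbf c^\nu-\Pi_N\mathbf c^*)+\boldsymbol\varrho,\qquad\|\boldsymbol\varrho\|_\infty\le C(N^{2\tau}d_\nu^2+\varepsilon N^{-s}).\tag{3.12}$$

The bound on $P_j-\varphi_j$ shows that (3.8) also holds for $J_\nu$, with twice the constant. Thus $J_\nu$ has full column rank, its least singular value is at least $N^{-6}/C$, and $\|J_\nu\|_F\le CN^2$.

Put $R=I-J_\nu^TJ_\nu/\|J_\nu\|_F^2$, so that $0\le R\le1-N^{-16}/C$. After $i$ updates in step (c),

$$B=(I-R^{2^i})J_\nu^+,\qquad I-BJ_\nu=R^{2^i},$$

where $J_\nu^+$ is the pseudoinverse. The loop therefore stops after $O(\log N)$ updates, and $\|B_\nu\|_2\le CN^6$.

By (3.12),

$$\mathbf c^{\nu+1}-\Pi_N\mathbf c^*=(I-B_\nu J_\nu)(\mathbf c^\nu-\Pi_N\mathbf c^*)-B_\nu\boldsymbol\varrho.$$

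Passing from the maximum norm to the Euclidean norm, and from that to $\|\cdot\|_0$, costs $CN$ each time. Since $d_\nu\le\varepsilon$, we obtain

$$d_{\nu+1}\le C_1\big(N^{2\tau+8}d_\nu^2+\varepsilon N^{8-s}\big),$$

with $C_1$ independent of $N_0$. If $\varepsilon N_0^{2b}\le1$, then (3.11) gives $d_{\nu+1}\le2C_1\varepsilon N^{8-s}$, which is (3.10).

Finally, $s-8\ge3b/2$ and $N_{\nu+1}\le2N^{3/2}$. Hence $d_{\nu+1}\le2^{b+1}C_1\varepsilon N_{\nu+1}^{-b}$. This gives (3.11) for $\nu+1$ once $N_0^b\ge2^{b+1}C_1$. □

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, every $\mathbf c$ with $\|\mathbf c\|_s\le\varepsilon$ satisfies, for each integer $m\ge1$,*

$$\|\mathbf c-\mathbf c^*\|_0\le C\Big(\max_{j\le m}|\lambda_j(\mathbf c)-\lambda_j^*|\Big)^{1-6/s}+Cm^{-(s-6)/2}.\tag{3.13}$$

*In particular, $\mathbf c^*$ is the only solution of* (1.2) *in this ball. No separation of the eigenvalues of $A(\mathbf c)$ is required.*

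*Proof.* Let $d=\|\mathbf c-\mathbf c^*\|_0$. We may assume that $0<d\le2\varepsilon$. Put $\Delta_N=\max_{j\le KN^2}|\lambda_j(\mathbf c)-\lambda_j^*|$.

Suppose that $N\ge N_0$ and that $N^{2\tau}d$ is sufficiently small. Apply (P2) at $\mathbf c^*$, and apply (3.8) to $\Pi_N(\mathbf c-\mathbf c^*)$. This gives

$$d\le C_2N^6\big(\Delta_N+N^{2\tau}d^2+\varepsilon N^{-s}\big).\tag{3.14}$$

Let $N\ge N_0$ be the least integer with $C_2\varepsilon N^{6-s}\le d/4$. Then $N\le C(\varepsilon/d)^{1/(s-6)}$, and so $N^{2\tau+6}d\le C\varepsilon$. For small $\varepsilon$, (3.14) applies and its last two terms can be absorbed. Thus

$$d\le2C_2N^6\Delta_N\le Cd^{-6/(s-6)}\Delta_N,$$

that is, $d\le C\Delta_N^{1-6/s}$. If $KN^2\le m$, this proves (3.13). Otherwise $m\le C(\varepsilon/d)^{2/(s-6)}$, which gives $d\le Cm^{-(s-6)/2}$. □

## 4 Validity of the hypotheses

We now show that (H1) and (H2) hold for most rectangles, whatever the small potential is.

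**Theorem 4.1.** *Let $\bar\alpha,\tau,s,\gamma$ be as in Theorem 3.1. There is $\varepsilon>0$ such that, for every $\mathbf c^*$ with $\|\mathbf c^*\|_s\le\varepsilon$, the set of $\alpha\in[1,\bar\alpha]$ for which* (H1) *or* (H2) *fails has measure at most $C'\gamma$. The constant $C'$ depends only on $\bar\alpha$ and $\tau$.*

*Proof.* Below, $C'$ denotes constants depending only on $\bar\alpha$ and $\tau$.

First discard those $\alpha$ that violate (H1) with $2(16\bar\alpha)^{11/10}\gamma$ in place of $\gamma$. They have measure at most $C'\gamma\sum_uu^{-11/10}$. For the remaining $\alpha$, the gap $\lambda_{j+1}(0)-\lambda_j(0)$ has the form $|\alpha u-v|$, with $(u,v)\ne0$ and $|u|\le16\bar\alpha j$. So it is at least $2\gamma j^{-\tau}$. By (P2), condition (H2) then holds up to any fixed index $j_0$, provided $\varepsilon$ is small.

Suppose that (H2) fails at some $j>j_0$, with $j_0$ large. Put

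$$\lambda=\lambda_j^*,\qquad n=\lceil\sqrt\lambda\,\rceil,\qquad\Sigma=\{k\in\mathbb N^2:|E(k)-\lambda|\le1/8\}.$$

Any two points of $\Sigma$ are partners. By Lemma 3.2, $\Sigma$ consists of disjoint pairs of points at distance at most $L$, and of single points with no other point of $\Sigma$ within distance $L$.

Attach to each pair the ball $Q(k,L^4)$ about one of its points. Attach to each single point $k$ the ball $Q(k,L/40)$. By Lemma 3.2, any two of these balls, with centers $k,k'$ and radii $\rho,\rho'$, satisfy

$$|k-k'|\ge20(\rho+\rho').\tag{4.1}$$

By Lemma 3.1, $\varphi_j$ and $\varphi_{j+1}$ have norm $O(L^{-s})$ outside the balls. The part of $A(\mathbf c^*)$ that couples different balls also has norm $O(L^{-s})$. By (P1), the direct sum of the matrices $A_Q(\mathbf c^*)$ has two eigenvalues whose distance from $\lambda$ is at most

$$2\gamma j^{-\tau}+CL^{-s}\le C'\gamma n^{-2\tau}.$$

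These two eigenvalues come from different balls. For the ball of a single point, (P2) allows at most one eigenvalue within $1/16$ of $\lambda$. For the ball of a pair we apply Lemma 3.5(i), which does not use (H2).

It remains to estimate how often two separated balls have close eigenvalues. Fix balls $Q,Q'$ satisfying (4.1). Fix an ordered eigenvalue $\mu(\alpha)$ of $A_Q(\mathbf c^*)$ and an ordered eigenvalue $\tilde\mu(\alpha)$ of $A_{Q'}(\mathbf c^*)$. Both are continuous and piecewise analytic on $[1,\bar\alpha]$. By (4.1) there is a coordinate $d$ such that $z_d^2-z_d'^2$ has constant sign and modulus at least $2$ for all $z\in Q$ and $z'\in Q'$.

If $d=1$, the derivatives of $\mu$ and $\tilde\mu$ are weighted averages of $z_1^2$ over $Q$ and $Q'$ respectively. So $\mu-\tilde\mu$ is monotone, with slope of modulus at least $2$.

If $d=2$, divide both matrices by $\alpha$ and differentiate with respect to $1/\alpha$. Each derivative matrix is $\operatorname{diag}(z_2^2)$ plus a matrix of norm at most $\varepsilon$. So $(\mu-\tilde\mu)/\alpha$ is monotone in $1/\alpha$, with slope of modulus at least $1$.

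In either case, the set where $|\mu-\tilde\mu|\le r$ has measure at most $C'r$.

For a given $n$ there are at most $C'n^4$ possible pairs of balls. Each pair contributes at most $C'L^{16}\le C'n$ pairs of eigenvalues. The remaining exceptional set therefore has measure at most

$$C'\gamma\sum_{n\ge1}n^{5-2\tau},$$

and the series converges because $\tau\ge4$. □

**Remark 4.1.** The exponent $s$ has not been optimized, and no numerical experiments are reported. The results do not cover large potentials, potentials whose periodic extension is not regular, or rational $\alpha$ such as the square. We do not know whether uniqueness persists without (H2).
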